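\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\T}{\top}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{The Tree-SNE Tree exists between finitely many breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tree-SNE stacks t-SNE embeddings whose kernels have increasingly heavy tails. Kendrick's existence theorem for the resulting tree is local: under a rank assumption, a generic embedding persists when the tail parameter $\alpha$ changes slightly. We prove a global theorem with no rank assumption. For almost every dataset of $n$ points and the usual choices of perplexity, at most $2^{O(n^4)}$ values of $\alpha$ are exceptional, and none of them is rational. Between these values, all critical points of the loss lie on finitely many analytic branches, up to rigid motions, and tree-SNE follows the branch of local minimizers on which it starts. Breaks cannot be avoided. On one open set of datasets the optimal embedding jumps $2^{\Omega(n)}$ times. On another, a tree that starts from an optimal embedding must jump however finely its layers are spaced.
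\end{abstract}

\maketitle

\section{Introduction and Results}\label{sec:intro}

\subsection{The problem of scale}
A clustered dataset usually has more than one meaningful level of detail, and a single picture shows only one of them. The t-SNE method \cite{vdMH} draws data $x_1,\dots,x_n\in\R^D$ as points $y_1,\dots,y_n\in\R^d$ by minimizing a loss function. Kobak et al.\ \cite{KLS} studied a family of such losses $\cL_\alpha$, with ordinary t-SNE at $\alpha=1$, and observed that smaller $\alpha$ produces finer clusters. The tree-SNE method of Robinson and Pierce-Hoffman \cite{RPH} lowers $\alpha$ and the perplexity in small steps, initialises each embedding at the previous one, and stacks the results.

\subsection{The problem of continuity}
The stack can be read as a tree only if the points move continuously from layer to layer. Kendrick \cite{Ken} studied this through the zero set of $F(\alpha,y)=\nabla\cL_\alpha(y)$. His theorem states that, under a rank assumption on the Hessian, this set is near a generic point a manifold of dimension $1+d(d+1)/2$ on which $\alpha$ is not constant.

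This leaves three questions. First, does the Hessian have the expected rank at the embeddings of actual datasets? The argument in \cite{Ken} concerns generic configurations in $\R^{nd}$, whereas critical points form a null set. Second, how far can an embedding be continued? Third, can the tree break? We answer all three.

\subsection{Main Results}
A \emph{schedule} is a smooth function $\cP:(0,1]\to(1,n-2]$ giving the perplexity of each layer. It is \emph{standard} if $\cP(\alpha)=\exp(h_0+h_1\alpha)$. This covers constant perplexity and the rule $\cP(\alpha)=\cP(1)^\alpha$ of \cite{RPH}. More generally, it is \emph{tame} if it is definable in the structure $\R_{\mathrm{an},\exp}$, as is any formula in polynomials, $\exp$ and $\log$. Two configurations are \emph{congruent} if they differ by an isometry of $\R^d$.

\begin{theorem}[The tree exists between its breaks]\label{thm:main}
Let $d\ge1$, $D\ge2$, $n\ge d+3$, and fix a schedule. For almost every dataset $x\in\R^{nD}$ there is a relatively closed null set $E\subset(0,1]$, containing no rational number, with the following properties.
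\begin{enumerate}[label=(\roman*)]
\item On each component $I$ of $(0,1]\setminus E$ there are finitely many smooth curves $y^1,\dots,y^M:I\to\R^{nd}$, the \emph{branches}, such that for every $\alpha\in I$, every critical point of $\cL_\alpha$ is congruent to exactly one $y^a(\alpha)$. The kernel of the Hessian there consists of the infinitesimal rigid motions.
\item A branch that is a local minimizer for one $\alpha\in I$ is a local minimizer for all $\alpha\in I$. Along it, the Hessian has rank $nd-d(d+1)/2$.
\item If the schedule is tame, then $E$ is finite.
\item If the schedule is standard, then the branches are analytic and $|E|\le 2^{Cn^4}$, where $C$ is an absolute constant. After at most $2^{Cn^4}$ further points are removed, on each remaining interval either one branch is a global minimizer throughout, or no $\cL_\alpha$ has a global minimizer.
\end{enumerate}
\end{theorem}

In particular, the conclusion of \cite{Ken} holds at \emph{every} local minimizer of every layer outside $E$, including the first layer $\alpha=1$. Moreover, all critical points continue across the same interval $I$, and none escapes to infinity inside it. The algorithm finds these continuations.

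\begin{cor}[Tree-SNE follows the branch]\label{cor:alg}
The branches can be chosen so that the following holds. Let $y$ be a branch of local minimizers and $J\subset I$ a compact interval. There are $C_J,h_J>0$ such that, if the layers $\alpha^{(1)}>\alpha^{(2)}>\cdots$ lie in $J$ and have gaps at most $h\le h_J$, then tree-SNE started at $y(\alpha^{(1)})$ produces embeddings $y^{(k)}$ congruent to $y(\alpha^{(k)})$, and $\|y^{(k)}-y(\alpha^{(k)})\|\le C_Jh$.
\end{cor}

For continuity alone, the dataset need not be generic.

\begin{prop}[Arbitrary datasets]\label{prop:all}
Fix a tame schedule and any dataset whose affinities are defined for all $\alpha\in(0,1]$. There is a finite set $E'$ such that, for each component $I$ of $(0,1]\setminus E'$, every critical point of $\cL_\alpha$ with $\alpha\in I$ lies on a continuous curve of critical points defined on all of $I$. The same holds for local minimizers and for global minimizers.
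\end{prop}

Finally, the exceptional values in Theorem \ref{thm:main} cannot be removed, and the count in the second sentence of (iv) cannot be made subexponential.

\begin{theorem}[The tree can break]\label{thm:break}
Let $d\ge2$, let $m$ be a positive multiple of $4$, and let $n=dm$ and $D\ge n-1$. Fix a nondecreasing schedule with $\cP(1)>m-1$. For each of the following statements there are $\alpha_0<1$ and a nonempty open set of datasets on which the statement holds and $\cL_\alpha$ has a global minimizer for all $\alpha\in[\alpha_0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Every choice of global minimizers $y(\alpha)$, $\alpha\in[\alpha_0,1]$, has at least $2^{m/2-1}-1$ discontinuities, even modulo congruence.
\item There is $c>0$ with the following property. Suppose $1=\alpha^{(1)}>\dots>\alpha^{(K)}=\alpha_0$ have gaps less than $c$, each $y^{(k)}$ is a local minimizer of $\cL_{\alpha^{(k)}}$, and $y^{(1)}$ is a global minimizer. Then $\|y^{(k+1)}-y^{(k)}\|\ge c$ for some $k$.
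\end{enumerate}
\end{theorem}

For example, at perplexity $30$ the optimal planar embedding of $56$ points can jump $8191$ times or more, and small perturbations of the data do not change this.

The main difficulty in Theorem \ref{thm:main} is that the data have too few parameters for a transversality argument. Even for large $D$, the affinities are unchanged by scaling and shifting the squared distances \cite{BSV}, so they fill only a null set of matrices. We show that they nevertheless satisfy no polynomial identity other than their normalisation. This uses Ax's theorem \cite{Ax}, which was recently applied to Gaussian mixtures \cite{AR} and attention networks \cite{MB}. It settles rational $\alpha$, and o-minimality then controls all other $\alpha$.

Several other ingredients have precedents. We use the stress matrices of rigidity theory \cite{Con}, and a dimension count like the one for strict complementarity in semidefinite programming \cite{AHO}. Chen \cite{Chen} proved generic nondegeneracy modulo rigid motions for certain potentials in formation control. For t-SNE itself, Jeong and Wu \cite{JW} give conditions for a minimizer to exist, Weinkove \cite{Wei} shows that the gradient flow can diverge, and Haridas and Murray \cite{HM} study infinite families of critical points for symmetric densities. Solution paths with exponentially many kinks are known for convex learning problems \cite{GJM,MY}.

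\subsection*{Organisation}
Section \ref{sec:prelims} fixes notation and states our tools. Section \ref{sec:proof} proves Theorem \ref{thm:main}, Corollary \ref{cor:alg} and Proposition \ref{prop:all}. Section \ref{sec:examples} constructs the datasets of Theorem \ref{thm:break}.

\section{Preliminaries}\label{sec:prelims}

\subsection{T-SNE}
Put $\delta_{ij}=\|x_i-x_j\|^2$. For $j\ne i$, the directional affinities are
\[
p_{j|i}=\frac{e^{-\beta_i\delta_{ij}}}{\sum_{k\ne i}e^{-\beta_i\delta_{ik}}},
\qquad\text{where $\beta_i>0$ solves}\quad-\sum_{j\ne i}p_{j|i}\log p_{j|i}=\log\cP .
\]
Suppose $x_i$ has $\mu<n-1$ nearest neighbours. As $\beta_i$ runs over $(0,\infty)$, the entropy falls from $\log(n-1)$ to $\log\mu$, with derivative $-\beta_i\operatorname{Var}_{p_{\cdot|i}}(\delta_{i\cdot})<0$. So $\beta_i$ exists exactly on the open set $U_i$ of datasets with $\mu<\cP$. There it is unique and analytic in $(x,\cP)$, and $\beta_i\to\infty$ as $x$ tends to a point outside $U_i$. Almost every dataset has no ties, and so lies in every $U_i$ for all $\cP>1$.

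We index by the $N=\binom n2$ unordered pairs $e=\{i,j\}$ and set
\[
p_e=\frac{p_{j|i}+p_{i|j}}n,\quad s_e=\|y_i-y_j\|^2,\quad
q_e=\frac{(1+s_e/\alpha)^{-\alpha}}{\sum_{e'}(1+s_{e'}/\alpha)^{-\alpha}},\quad
\cL_\alpha(y)=\sum_ep_e\log\frac{p_e}{q_e}.
\]
This is the kernel of \cite{KLS,RPH}. (It is printed in \cite{Ken} with $s_e^{1/\alpha}$ in place of $s_e/\alpha$, but the gradient used there is that of the kernel above.) The vector $p$ lies in the hyperplane $\cA=\{p\in\R^N:\sum p_e=1\}$.

\subsection{Tree-SNE}
The loss $\cL_\alpha$ uses the perplexity $\cP(\alpha)$. Given $\alpha^{(1)}>\alpha^{(2)}>\cdots$ and a first layer $y^{(1)}$, we take $y^{(k+1)}$ to be the limit of the gradient flow of $\cL_{\alpha^{(k+1)}}$ started at $y^{(k)}$.

\subsection{Three tools}
`Definable' means first-order definable in $\R_{\mathrm{an},\exp}$. The loss and its derivatives in $y$ are definable functions of $(x,\cP,\alpha,y)$.

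\begin{theorem}[O-minimality \cite{vdDM}, \cite{vdD}]\label{thm:omin}
A definable subset of $\R$ is a finite union of points and intervals. A definable set with empty interior is null. Given a definable $S\subset(0,1]\times\R^M$, the interval $(0,1]$ splits into finitely many points and intervals $I$, over each of which $S$ is homeomorphic to a product $I\times S_I$ by a map preserving the first coordinate.
\end{theorem}

\begin{theorem}[Ax {\cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $\ell_1,\dots,\ell_M$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants, whose Jacobian has generic rank $r$. Then
$\trdeg_\R\R(\ell_1,\dots,\ell_M,e^{\ell_1},\dots,e^{\ell_M})\ge M+r$.
\end{theorem}

\begin{theorem}[Khovanskii \cite{Kho}; see also \cite{GV}]\label{thm:kho}
The common zero set in $\R^M$ of finitely many polynomials of degree at most $k$ in $z_1,\dots,z_M,e^{z_1},\dots,e^{z_M}$ has at most $2^{C_kM^2}$ connected components.
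\end{theorem}

\section{Proof of Global Structure}\label{sec:proof}

A branch may escape to infinity, so we first add the embeddings of infinite size. Let $H=\mathbf 1^\perp\subset\R^n$, and write a centred configuration as an $n\times d$ matrix $Y$ with columns in $H$. For $t\in\R$ put $u_e=t^2+s_e$. On the cone $\cU=\{(t,Y):u_e>0\text{ for all }e\}$ define
\[
f(t,Y)=\sum_ep_e\log u_e+\frac1\alpha\log\sum_eu_e^{-\alpha},
\qquad q_e=\frac{u_e^{-\alpha}}{\sum_{e'}u_{e'}^{-\alpha}} .
\]
Then $\alpha f=-\sum p_e\log q_e$ and $\cL_\alpha(Y)=\sum p_e\log p_e+\alpha f(\sqrt\alpha,Y)$.

The function $f$ is invariant under the group $\Gamma$ generated by positive scalings of $(t,Y)$, by $t\mapsto-t$, and by $O(d)$. Call a critical point \emph{nondegenerate} if the kernel of its Hessian equals the tangent space of its $\Gamma$-orbit. The kernel always contains that space. Critical orbits with $t\ne0$ correspond to congruence classes of critical points of $\cL_\alpha$. For these, nondegeneracy says that $\ker\nabla^2\cL_\alpha$ consists of the infinitesimal rigid motions.

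We will prove Theorem \ref{thm:main} with
\[
E=\{\alpha\in(0,1]: f\text{ has a degenerate critical point in }\cU\}.
\]

Let $\omega_e=\partial f/\partial u_e=(p_e-q_e)/u_e$. The \emph{stress matrix} is $\Omega=\sum_{i<j}\omega_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\T$, and the Gram matrix is $G=YY^\T$. Both lie in the $N$-dimensional space of symmetric operators on $H$. The correspondences $\omega\leftrightarrow\Omega$ and $s\leftrightarrow G$ are linear isomorphisms, and the second matches $u$ with $G+\frac{t^2}2\mathrm{Id}$. We have
\begin{equation}\label{eq:grad}
\nabla_Yf=2\Omega Y,\qquad \partial_tf=t\tr\Omega .
\end{equation}

\subsection{Generic affinities}

\begin{lemma}\label{lem:sard}
Fix $\alpha>0$ and $n\ge d+3$. For almost every $p\in\cA$, all critical points of $f$ are nondegenerate.
\end{lemma}

\begin{proof}
Normalise so that either $t=1$, or $t=0$ and $\tr G=1$. Let $k=\rank G\le d$.

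\emph{Step 1: for almost every $p$, each critical point has $\ker\Omega=\operatorname{im}G$, and has $\tr\Omega\neq0$ if $t=0$.}
By \eqref{eq:grad}, $\Omega G=0$, so $l=\dim\ker\Omega\ge k$. The operators of nullity $l$ have codimension $\binom{l+1}2$. Hence the pairs $(G,\Omega)$ with $\Omega G=0$ and given $k,l$ form a manifold of dimension
\[
N-\tbinom{l-k+1}2 .
\]
Where $\Omega\ne0$, the equation $\tr\Omega=0$ lowers this dimension by one, since we may vary $\Omega$ by the projection onto its image. The normalisation $\tr G=1$ also lowers it by one. The cases to be excluded are:
\begin{itemize}
\item $t=1$, $l>k$ and $\Omega\ne0$, where $\tr\Omega=0$ by \eqref{eq:grad};
\item $t=1$ and $\Omega=0$, where $l-k\ge n-1-d\ge2$;
\item $t=0$ and $l>k$;
\item $t=0$, $l=k$ and $\tr\Omega=0$, where $\Omega\neq0$ because $k<n-1$.
\end{itemize}
Each has dimension at most $N-2$. Since $p_e=q_e+\omega_eu_e$ is a smooth function of $(G,\Omega)$ and $\dim\cA=N-1$, these cases occur only for a null set of $p$.

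\emph{Step 2: fixed rank.}
Fix $k$ and $t\in\{0,1\}$. Let $\cM$ be the manifold of normalised positive semidefinite $G$ of rank $k$ with all $u_e>0$. We claim that no nonzero tangent vector $\dot G$ has $\dot u_e/u_e$ equal to a constant $c$ for all $e$. Such a vector would be $\dot G=c(G+\frac{t^2}2\mathrm{Id})$. Tangent vectors vanish as quadratic forms on $\ker G\ne0$, so $c=0$ if $t=1$. If $t=0$, then $c=\tr\dot G=0$.

The claim says that the derivative of $p\mapsto d(f|_\cM)_G$ along $\cA$ maps onto $T_G^*\cM$. By parametric transversality, $f|_\cM$ is a Morse function for almost every $p$.

\emph{Step 3: normal directions.}
Take $p$ outside these null sets. Rotate a critical point so that $Y=(Y_1,0)$, where $Y_1$ has $k$ independent columns. The normal variables are the last $d-k$ columns $Z$, together with $t$ if $t=0$. Since $f$ is even in each of them, the Hessian is block diagonal.

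In the remaining variables, $f$ factors through a submersion onto $\cM$ whose fibres lie in $\Gamma$-orbits. By Step 2, the kernel of this block is tangent to the orbit. The $Z$-block is $2\tr Z^\T\Omega Z$. By Step 1 its kernel is $\{Z=Y_1B\}$, which consists of infinitesimal rotations. If $t=0$, the $t$-block is $\tr\Omega\ne0$.
\end{proof}

\subsection{From affinities to datasets}
In this subsection $D\ge2$, $n\ge4$ and $\cP\in(1,n-2]$ are fixed. Put $\ell_{ij}=\log p_{j|i}$, which is analytic on $U_i$.

\begin{lemma}\label{lem:lin}
On any ball in $\bigcap_iU_i$, the $n(n-1)$ functions $\ell_{ij}$ are linearly independent modulo constants.
\end{lemma}

\begin{proof}
Suppose $\sum_i\varphi_i$ is constant, where $\varphi_i=\sum_jc_{ij}\ell_{ij}$, and that $S=\{i:c_{i\cdot}\ne0\}$ is nonempty. The relation persists on a component $W$ of $U_S=\bigcap_{i\in S}U_i$.

Call $x^*\in\overline W$ a \emph{simple tie for $i\in S$} if $x^*\notin U_i$ but $x^*\in U_{i'}$ for all other $i'\in S$. Near such a point, the relation shows that $\varphi_i|_W$ agrees with a function analytic at $x^*$. On the other hand, $\beta_i\to\infty$ and $\ell_{il}=-\beta_i(\delta_{il}-\min_k\delta_{ik})+O(1)$. Therefore
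\begin{equation}\label{eq:tie}
\sum_lc_{il}\big(\delta_{il}-\min_{k\neq i}\delta_{ik}\big)=0\quad\text{at every simple tie for }i.
\end{equation}

The \emph{tie polynomials} $\delta_{ik}-\delta_{ij}=\langle x_k-x_j,x_k+x_j-2x_i\rangle$, one for each $i$ and $\{j,k\}$, are quadratic forms of rank $2D\ge4$. They are irreducible and pairwise non-proportional. So the algebraic set $\mathcal Z$ where two of them vanish, or one has zero gradient, has codimension at least two. Its complement is path connected.

\emph{Case $\cP>2$.} The complement of $U_S$ lies in $\mathcal Z$, so $W=U_S$ is dense. Take $i\in S$ and $j\ne i$. Put $x_i=0$, and put $\lceil\cP\rceil\le n-2$ points other than $x_j$ on the unit sphere. Put the remaining points outside the sphere. For a general such choice no other point has ties, so this is a simple tie for $i$. Moving $x_j$ in \eqref{eq:tie} gives $c_{ij}=0$. As $j$ was arbitrary, this contradicts $i\in S$.

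\emph{Case $\cP\le2$.} Each $i\in S$ has a unique nearest neighbour, which is constant on $W$. Follow a path avoiding $\mathcal Z$ from $W$ to a dataset where one of these neighbours is different. The first point $x^*$ outside $W$ is a simple tie for some $i$, with exactly two nearest neighbours $j,k$. After swapping $j$ and $k$ if necessary, $W$ contains the side $\delta_{ik}>\delta_{ij}$ near $x^*$. Moving $x_l$ in \eqref{eq:tie} gives $c_{il}=0$ for $l\ne j,k$. Thus $(c_1,c_2):=(c_{ij},c_{ik})\ne0$.

Take an analytic arc through $x^*$ parametrised by $\tau=\delta_{ik}-\delta_{ij}$, and let $\tau\downarrow0$. Put $v=\beta_i\tau$ and $\e=1-p_{j|i}-p_{k|i}>0$. Then $\log(1/\e)\sim g\beta_i$, where $g>0$ is the gap between the two smallest values of $\delta_{i\cdot}$ at $x^*$. Let $h(v)$ be the entropy of the distribution proportional to $(1,e^{-v})$. The perplexity equation gives
\begin{equation}\label{eq:ent}
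\log\cP-h(v)\sim\e\log(1/\e).
\end{equation}
Hence $v\to v_0\ge0$, where $h(v_0)=\log\cP$. Moreover,
\[
\varphi_i=\psi(v)+(c_1+c_2)\log(1-\e),\qquad\psi(v)=-c_1\log(1+e^{-v})-c_2\log(1+e^v).
\]
The derivative $\psi'=(c_1-c_2e^v)/(1+e^v)$ has only simple zeros. So $\psi(v)-\psi(v_0)\sim A(v-v_0)^r$ with $A\ne0$ and $r\in\{1,2\}$.

If $\cP<2$, then $v_0>0$ and $h'(v_0)<0$. So $\e=O(e^{-c/\tau})$ for some $c>0$, and $\psi(v)-\psi(v_0)\sim A'(\e\log(1/\e))^r$ with $A'\neq0$. The analytic function $\varphi_i-\psi(v_0)$ of $\tau$ then vanishes to infinite order, and hence identically. But $(c_1+c_2)\log(1-\e)$ is either zero or of exact order $\e$, so it cannot cancel $\psi(v)-\psi(v_0)$.

If $\cP=2$, then $v_0=0$ and \eqref{eq:ent} reads $v^2/8\sim\e\log(1/\e)$. Thus $\e=o(v^2)$, and taking logarithms gives $\log(1/\tau)=\log(1/v)+\log\beta_i\sim g\beta_i/2$. It follows that $\varphi_i-\psi(0)\sim A(2g^{-1}\tau\log(1/\tau))^r$. No analytic function behaves this way.
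\end{proof}

\begin{lemma}\label{lem:dense}
If a polynomial $R$ does not vanish identically on $\cA$, then $R(p(x))\ne0$ for almost every $x\in\R^{nD}$.
\end{lemma}

\begin{proof}
Work on a ball in $\bigcap_iU_i$, and let $\mathbb K$ be the field generated over $\R$ by the functions $p_{j|i}=e^{\ell_{ij}}$. For each $i$ fix two other indices $i',i''$, and set
\[
b_i=\ell_{ii''}-\ell_{ii'},\qquad r_{ij}=\frac{\ell_{ij}-\ell_{ii'}}{b_i}=\frac{\delta_{ij}-\delta_{ii'}}{\delta_{ii''}-\delta_{ii'}} .
\]
The $r_{ij}$ are rational functions of $x$, so their transcendence degree $\varrho$ equals their Jacobian rank. They are also functions of the $\ell_{ij}$, so the $\ell_{ij}$ have Jacobian rank at least $\varrho$.

The perplexity equation reads $\ell_{ii'}+b_i\sum_jp_{j|i}r_{ij}=-\log\cP$. Hence every $\ell_{ij}$ lies in $\mathbb K(r,b)$. Lemma \ref{lem:lin} and Theorem \ref{thm:ax} now give
\[
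n(n-1)+\varrho\le\trdeg\mathbb K(r,b)\le\trdeg\mathbb K+\varrho+n .
\]
So $\trdeg\mathbb K\ge n(n-2)$. This is the dimension of the affine space of matrices with zero diagonal and row sums one. Therefore no nonzero polynomial function on that space vanishes identically at $(p_{j|i})$.

Symmetrisation maps that space onto $\cA$, because an antisymmetric matrix can have any row sums with total zero. Thus the analytic function $R(p(x))$ is not identically zero on any ball, and its zero set is null.
\end{proof}

\subsection{Compactness}
The next lemma is an analogue of Shub's lemma on relative equilibria \cite{Shub}. For sublevel sets, similar estimates appear in \cite{JW,Wei}.

\begin{lemma}\label{lem:cpt}
Fix a dataset without ties and a compact $J\subset(0,1]$. The set of $(\alpha,t,Y)\in J\times\cU$ with $t^2+\|Y\|^2=1$ and $\nabla f=0$ is compact. For each $\alpha$, the function $f$ attains its minimum on $\cU$.
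\end{lemma}

\begin{proof}
It suffices to bound $\max u_e/\min u_e$ on critical points and on sublevel sets. On a sublevel set each $q_e$ is bounded below, which gives the bound.

Suppose the ratio is unbounded along a sequence of critical points. Rescale so that $\min u_e=1$; then $|t|\le1$. Pass to a subsequence on which each $u_e$ is bounded or tends to infinity. The bounded pairs define an equivalence relation on the indices, with at least two classes. Let $\bar\imath$ be a fixed representative of the class of $i$.

Consider the bounded variation $\dot t=t$, $\dot y_i=y_i-y_{\bar\imath}$, recentred. It has $\dot u_e=2u_e$ on bounded pairs and $\dot u_e=O(\sqrt{u_e})$ on the others. Since $\sum_e(p_e-q_e)=0$,
\[
0=\sum_e(p_e-q_e)\frac{\dot u_e}{u_e}=-2\sum_{e\text{ unbounded}}(p_e-q_e)+o(1).
\]
On unbounded pairs $q_e\le u_e^{-\alpha}\to0$, while $p_e$ is bounded below on $J$. This is a contradiction.
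\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{The exceptional set}
Let $\alpha$ be rational. The derivatives of $f$ are then semialgebraic in $(p,t,Y)$, so the set of $p\in\cA$ with a degenerate critical point is semialgebraic. It is null by Lemma \ref{lem:sard}, and therefore lies in the zero set of a nonzero polynomial on $\cA$. By Lemma \ref{lem:dense}, for every perplexity $\cP\in(1,n-2]$, the set $B_{\alpha,\cP}$ of datasets with a degenerate critical point is null.

Hence, for almost every dataset, $E$ contains no rational number. For a tame schedule $E$ is definable, so it is finite by Theorem \ref{thm:omin}. This proves (iii).

For a general schedule, consider the set of $\alpha\in(0,1]$ such that $B_{\alpha,\cP}$ has nonempty interior for some $\cP\in(1,n-2]$. This set is definable and contains no rational, so it is finite. For all other $\alpha$, the set $B_{\alpha,\cP(\alpha)}$ is null. By Fubini's theorem, $E$ is null for almost every dataset.

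Near a given critical point, the nullity of the Hessian cannot increase and the dimension of the orbit cannot decrease. So nondegeneracy is an open condition on critical triples $(\alpha,t,Y)$. By Lemma \ref{lem:cpt}, $E$ is closed.

\subsubsection*{The branches}
Let $z_0$ be a critical point at $\alpha_0\in I$. Restrict $f$ to the affine slice through $z_0$ orthogonal to its orbit. By the implicit function theorem, for $\alpha$ near $\alpha_0$ the restriction has a unique critical point $z(\alpha)$ near $z_0$. It is smooth in $\alpha$, and analytic if the schedule is. The slice meets all nearby orbits transversally, so $\Gamma z(\alpha)$ is the only critical orbit of $f$ near $z_0$. By uniqueness, the stabiliser of $z_0$ fixes $z(\alpha)$. So $\rank Y$ is locally constant along $z(\alpha)$, and so is the property $t=0$.

By Lemma \ref{lem:cpt}, the critical orbits over $I$ therefore form a finite covering of $I$. It is trivial because $I$ is an interval. On each sheet, either $t=0$ throughout or $t\ne0$ throughout.

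On a sheet of the second kind, normalise $t=\sqrt\alpha$. This gives a smooth curve $G(\alpha)$ of constant rank, and $G'$ vanishes as a quadratic form on $\ker G$. Hence $G'=AG+GA$ has a symmetric solution $A$. The solution of least norm is as regular as $G$, because the map $A\mapsto AG+GA$ has constant rank. Solve $Y'=AY$ from an initial value with $YY^\T=G$. By uniqueness for linear equations, $YY^\T=G$ on all of $I$. These curves are the branches, and (i) follows. Note that
\begin{equation}\label{eq:hor}
Y^\T Y'\text{ is symmetric.}
\end{equation}

Along a branch the Hessian has constant nullity, and so constant index. A nondegenerate critical point is a local minimizer exactly when its index is zero. Suppose a local minimizer had $\rank Y<d$. The $Z$-block in Lemma \ref{lem:sard} would give $\Omega\succeq0$, while $\tr\Omega=0$ by \eqref{eq:grad}. Then $\Omega=0$ and every $Z$ lies in the kernel, contradicting nondegeneracy. So $\rank Y=d$, and the infinitesimal rigid motions have dimension $d(d+1)/2$. This proves (ii).

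\subsubsection*{Counting}
Let the schedule be standard. Introduce variables for $\alpha$, $t$, $Y$, $\beta_i$, $\log\beta_i$, $\ell_{ij}$, $1/u_e$, $\log u_e$, $\log q_e$ and the logarithms of the normalising sums. Encode $\alpha\in(0,1]$ by $\alpha=e^b$, $b=-a^2$. The definitions of these quantities and the equation $\nabla f=0$ form a system as in Theorem \ref{thm:kho}, with $O(n^2)$ variables and degree bounded by an absolute constant.

Add a unit vector that lies in the kernel of the Hessian and is orthogonal to the orbit. The solution set has at most $2^{Cn^4}$ components and projects onto the finite set $E$. Hence $|E|\le2^{Cn^4}$.

On each sheet, including those with $t=0$, the value of $f$ is analytic in $\alpha$. Call $\alpha\notin E$ a \emph{crossing} if two sheets have equal values at $\alpha$ but not identically. Consider the system describing two critical points with the same $\alpha$ and the same value of $\sum p_e\log q_e$. A crossing is an isolated zero of the difference of the two values. So it gives a nonempty open and closed subset of the solution set, lying over that single $\alpha$. There are therefore at most $2^{Cn^4}$ crossings.

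Between crossings the ordering of the sheets by value is constant, and by Lemma \ref{lem:cpt} the lowest value is $\min f$. If some lowest sheet has $t\ne0$, it is a branch of global minimizers. Otherwise $\inf\cL_\alpha$ is not attained, since $\{t\ne0\}$ is dense in $\cU$. This proves (iv). \qed

\subsection{Proof of Corollary \ref{cor:alg}}
Let $\alpha,\alpha'\in J$ with $h=|\alpha-\alpha'|$ small. Put $Y_*=Y(\alpha')$ and $\mathcal E=\cL_{\alpha'}-\cL_{\alpha'}(Y_*)$. By nondegeneracy, on a tube around the orbit $Y_*O(d)$, the function $\mathcal E$ is comparable to the squared distance to the orbit and $\|\nabla\mathcal E\|\ge2c\sqrt{\mathcal E}$. The tube radius and the constants are uniform on $J$.

Along the gradient flow, $\sqrt{\mathcal E}$ thus decreases at rate at least $c\|\dot Y\|$. So the flow from $Y(\alpha)$ has length $O(h)$, stays in the tube, and converges to $Y_*Q$ with $Q\in O(d)$ and $Q=\mathrm{Id}+O(h)$.

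Go from $Y_*$ to $Y(\alpha)$ along the branch, and then follow the flow. This path has length $O(h)$, and $Y^\T\dot Y$ is symmetric along it by \eqref{eq:hor} and \eqref{eq:grad}. Hence the skew part of $Y_*^\T Y_*(Q-\mathrm{Id})$ is $O(h^2)$. Write $Q=\mathrm{Id}+B+O(h^2)$ with $B$ skew. Then $Y_*^\T Y_*B+BY_*^\T Y_*=O(h^2)$, and $Y_*^\T Y_*$ is positive definite, so $Q=\mathrm{Id}+O(h^2)$.

The flow commutes with $O(d)$, so the $k$th layer is $Y(\alpha^{(k)})$ times a product of such matrices. The squares of the gaps sum to at most the largest gap, which gives the estimate. \qed

\subsection{Proof of Proposition \ref{prop:all}}
The set of $(\alpha,y)$ with $y$ a critical point of $\cL_\alpha$ is definable. So are the corresponding sets of local and global minimizers. Apply the last part of Theorem \ref{thm:omin} to each, and let $E'$ consist of all division points. The required curves are the images of the sets $I\times\{\text{point}\}$. \qed

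\section{Examples}\label{sec:examples}

We prove Theorem \ref{thm:break} by perturbing a dataset of $d$ equal clusters. Its optimal embedding collapses the clusters to the vertices of a simplex in $\R^{d-1}$; compare the two-cluster example in \cite{BSV}. The perturbation moves the points into the spare dimension, and we can control how it does so.

\subsection{A reduced energy}
Split the indices into $d$ blocks $B$ of size $m$. Let $\delta^0_{ij}$ be $1$ within blocks and $2$ between blocks. These are the squared distances of $n$ affinely independent points, so all nearby squared distances are realised in $\R^D$.

For $\cP(\alpha)>m-1$, all $\beta_i$ have a common value $\beta$. The affinities $p^0_e$ equal some $p_{\rm in}$ within blocks and $\theta p_{\rm in}$ between blocks. Here, and below,
\[
\theta=e^{-\beta},\qquad\kappa=\theta^{1/\alpha},\qquad\lambda=\theta\kappa .
\]
The number $\theta\in(0,1)$ increases with $\cP$ and tends to $0$ as $\cP\downarrow m-1$. So $\lambda$ is strictly increasing on the interval $\{\alpha:\cP(\alpha)>m-1\}$ and tends to $0$ at its left end. Let $J=[\alpha_0,1]$ lie in this interval. All estimates below are uniform on $J$.

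Let $V\subset\R^n$ be the space of vectors with sum zero on each block. Fix a symmetric matrix $\Delta$ with zero diagonal and image in $V$. Write $\Delta=\Delta_{\rm in}+\Delta_{\rm out}$ for its parts within and between blocks. For small $\e>0$, our open set of datasets is
\begin{equation}\label{eq:data}
|\delta_{ij}-\delta^0_{ij}-\e\Delta_{ij}|<\e^2\qquad(i\ne j).
\end{equation}
Each row of $\Delta$ sums to zero on each block, so the entropies and normalising sums do not change to first order. Thus $\beta_i=\beta+O(\e^2)$ and $p_e=p_e^0(1-\e\beta\Delta_e+O(\e^2))$.

Rescale $y$ by $\sqrt\alpha$, so that the kernel is $(1+s_e)^{-\alpha}$. Let $z_B\in\R^{d-1}$ be the vertices of a regular simplex with squared side $1/\kappa-1$. The configuration $y_i=(z_B,0)$, $i\in B$, has $q=p^0$. Denote its squared distances by $s^0$ and its Gram matrix by $G^0$. For $\xi\in(\R^{d-1})^n$ and $\eta\in V$, consider
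\begin{equation}\label{eq:blow}
y_i=\big(z_B+\e\xi_i,\ \sqrt{\e\beta/\alpha}\,\eta_i\big),\qquad i\in B.
\end{equation}
Put $\widetilde\cL=2\cL_\alpha/(p_{\rm in}\beta^2\e^2)$, $\rho_B=\sum_{i\in B}\eta_i^2$ and $\rho=\sum_B\rho_B$. The \emph{reduced energy} is
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi_\alpha(\eta)={}&m\sum_B\sum_{i\in B}\Big(\eta_i^2-\frac{\rho_B}m\Big)^2+(4-2\theta\kappa^2)\sum_B\Big(\rho_B-\frac\rho d\Big)^2+\gamma\rho^2\\
&+2\eta^\T(\Delta_{\rm in}+\lambda\Delta_{\rm out})\eta+\sum_{\rm in}\Delta_e^2+\theta\sum_{\rm out}\Delta_e^2,
\end{split}
\end{equation}
where the last two sums run over pairs within and between blocks, and
\[
\gamma d=\frac{2(m-2)}{m-1}+2(d-1)\theta\kappa^2\ge\frac43 .
\]
The quartic part of $\Phi_\alpha$ is positive definite. Hence the following set is compact:
\[
\Sigma=\{(\alpha,\eta)\in J\times V:\nabla\Phi_\alpha(\eta)=0,\ \nabla^2\Phi_\alpha(\eta)\succeq0\}.
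\]

\begin{lemma}\label{lem:red}
Fix $C_0>0$. The following hold as $\e\to0$, uniformly over $\alpha\in J$ and the datasets \eqref{eq:data}.
\begin{enumerate}[label=(\roman*)]
\item Every $y$ with $\widetilde\cL\le C_0$ is congruent to a configuration \eqref{eq:blow} with $(\xi,\eta)$ bounded. Up to sign, $\eta$ is a continuous function of $(\alpha,y)$.
\item Global minimizers exist. Along any sequence of them, every limit point $(\alpha,\eta)$ has $\eta$ minimizing $\Phi_\alpha$.
\item Along any sequence of local minimizers with $\widetilde\cL\le C_0$, every limit point of $(\alpha,\eta,\widetilde\cL)$ has the form $(\alpha,\eta,\Phi_\alpha(\eta))$ with $(\alpha,\eta)\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\widetilde\cL\le C_0$, Pinsker's inequality gives $q=p^0+O(\e)$. So $1+s_e=c(1+s_e^0)(1+O(\e))$ for some $c>0$, that is,
\[
G=cG^0+\tfrac{c-1}2\,\mathrm{Id}+O(c\e).
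\]
Both $G$ and $G^0$ have smallest eigenvalue $0$ on $H$. Hence $c=1+O(\e)$ and $s=s^0+O(\e)$. After an isometry, the block centroids are $\bar y_B=(z_B+O(\e),0)$. For $i\in B$, the quantities $\|y_i-\bar y_B\|^2$ and $\langle y_i-\bar y_B,\bar y_B-\bar y_{B'}\rangle$ are linear in $s$ and vanish at $s^0$, so they are $O(\e)$. This bounds $\eta$ and $\xi$. The $\eta_i$ are rescaled signed distances to the hyperplane through the centroids. This proves (i).

For the configuration \eqref{eq:blow}, we have $\alpha\log(1+s_e)=\alpha\log(1+s^0_e)+\e\beta g_e+O(\e^2)$, where
\[
g_{ij}=\begin{cases}(\eta_i-\eta_j)^2,& i,j\in B,\\
\kappa(\eta_i-\eta_j)^2+\frac{2\alpha\kappa}\beta\langle z_B-z_{B'},\xi_i-\xi_j\rangle,& i\in B,\ j\in B'\ne B.\end{cases}
\]
Thus $\cL_\alpha=\frac12\e^2\beta^2\operatorname{Var}_{p^0}(g-\Delta)+O(\e^3)$. Equivalently, $\widetilde\cL=\Psi+O(\e)$ with
\[
\Psi(\xi,\eta)=\min_{c\in\R}\Big[\sum_{\rm in}(g_e-\Delta_e-c)^2+\theta\sum_{\rm out}(g_e-\Delta_e-c)^2\Big].
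\]
The error is $O(\e)$ in $C^2$ on bounded sets, because $s$ is polynomial in $(\e,\xi,\eta)$.

We claim that $\min_\xi\Psi=\Phi_\alpha$. For fixed $B$, the vectors $z_B-z_{B'}$ form a basis of $\R^{d-1}$. So varying $\xi$ adds arbitrary row and column constants to $g$ on each $B\times B'$, independently. The optimal residual is therefore the doubly centred matrix $-2\kappa\eta_i\eta_j-\Delta_{ij}$, and the second sum contributes
\[
2\theta\kappa^2\Big(\rho^2-\sum_B\rho_B^2\Big)+2\lambda\,\eta^\T\Delta_{\rm out}\eta+\theta\sum_{\rm out}\Delta_e^2 .
\]
Within a block, $\sum g_e=m\rho_B$, $\sum g_e^2=m\sum_{i\in B}\eta_i^4+3\rho_B^2$ and $\sum\Delta_e=0$. After minimizing over $c$, the first sum is
\[
m\sum_i\eta_i^4+3\sum_B\rho_B^2-\frac{2m\rho^2}{d(m-1)}+2\eta^\T\Delta_{\rm in}\eta+\sum_{\rm in}\Delta_e^2 .
\]
Adding the two expressions gives \eqref{eq:Phi}.

Since $\widetilde\cL$ is bounded at $\xi=\eta=0$, part (ii) follows from (i) and uniform convergence. In (iii), any limit $(\xi,\eta)$ is a critical point of $\Psi$ with positive semidefinite Hessian. Now $\Psi$ is a convex quadratic in $\xi$ whose quadratic part does not depend on $\eta$. So there is a polynomial choice of minimizers $\xi(\eta)$ passing through the limit. Then $\Phi_\alpha(\eta)=\Psi(\xi(\eta),\eta)$, and the chain rule gives (iii).
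\end{proof}

\subsection{Exponentially many jumps}
We prove Theorem \ref{thm:break}(a). The idea, familiar from parametric programming, is to arrange exponentially many states along a parabola.

Let $r=m/2$. Split each block into $r$ pairs, and for a pair $a=\{i,j\}$ put $v_a=\mathbf e_i-\mathbf e_j$. Let $\Pi_V$ and $\Pi$ be the orthogonal projections onto $V$ and onto the span of the $v_a$. The matrix $\Delta^0=\frac r{m-1}\Pi_V-\Pi$ is block diagonal and has zero diagonal. For $\eta\in V$,
\[
\eta^\T\Delta^0\eta=-\mu\rho+\|\eta-\Pi\eta\|^2,\qquad\mu=1-\tfrac r{m-1}>0.
\]
By \eqref{eq:Phi}, the minimizers of $\Phi_\alpha$ for $\Delta=\Delta^0$ are exactly
\[
\eta_\sigma=h\sum_a\sigma_av_a,\qquad\sigma_a=\pm1,\qquad h^2=\frac{\mu}{\gamma n}.
\]

Label the pairs of the first block $1,\dots,r$, and label one pair of the second block $0$. Let $w_1$ be the midpoint of the interval $\lambda(J)$, and let $w_a=2^{-a}|\lambda(J)|$ for $2\le a\le r$. The $2^{r-1}$ numbers $w_1\pm w_2\pm\dots\pm w_r$ are distinct and lie in the interior of $\lambda(J)$. Write them as $\lambda(\alpha_k)$ with $\alpha_1<\alpha_2<\cdots$. Set
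\[
\Delta^1=\sum_{1\le a\ne b\le r}w_aw_bv_av_b^\T-\sum_{a=1}^rw_a(v_av_0^\T+v_0v_a^\T),\qquad X(\sigma)=\sigma_0\sum_{a=1}^rw_a\sigma_a .
\]
Then $\Delta^1$ has zero diagonal and image in $V$, and
\[
\eta_\sigma^\T(\Delta^1_{\rm in}+\lambda\Delta^1_{\rm out})\eta_\sigma=4h^2\Big[(X(\sigma)-\lambda)^2-\lambda^2-\sum_aw_a^2\Big].
\]

Take $\Delta=\Delta^0+\zeta\Delta^1$. As $\zeta\downarrow0$, the minimizers of $\Phi_\alpha$ approach the set $\{\eta_\sigma\}$, uniformly on $J$. For fixed $\alpha$, their limit points minimize the last display over $\sigma$. At $\alpha=\alpha_k$, this forces $X(\sigma)=\lambda(\alpha_k)$.

Fix $\zeta$ small, and then $\e$ small. By Lemma \ref{lem:red}, every global minimizer $y$ of $\cL_\alpha$, $\alpha\in J$, has $\eta$ close to some $\eta_\sigma$, with $\sigma$ determined up to sign. So $X$ is a well-defined, congruence-invariant, locally constant function on the set of optimal pairs $(\alpha,y)$. It equals $\lambda(\alpha_k)$ over $\alpha_k$. The set of optimal pairs is compact modulo translations, so $X=\lambda(\alpha_k)$ also over a neighbourhood of $\alpha_k$. Any choice of minimizers is therefore discontinuous in each of the $2^{r-1}-1$ intervals $(\alpha_k,\alpha_{k+1})$. \qed

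\subsection{A branch that ends}
We prove Theorem \ref{thm:break}(b). For each block choose a unit vector $v_B\in V$ supported on $B$, with entries $\pm m^{-1/2}$ there. Since $4$ divides $m$, the first block carries two more such vectors $v',v''$ with $v_1,v',v''$ mutually orthogonal. Fix $\Lambda\ge d$ with $\Lambda\lambda(1)>1$, and put $\nu=\Lambda\lambda$. Choose $\alpha_0$ with $\nu(\alpha_0)<2/5$. Set
\[
\Delta_{\rm in}=\tfrac12\big(v''(v'')^\T-v'(v')^\T\big),\qquad\Delta_{\rm out}=-\frac\Lambda{2(d-1)}\sum_{B\ne B'}v_Bv_{B'}^\T .
\]
Let $a_B,b',b''$ be the components of $\eta$ along $v_B,v',v''$. The quadratic part of $\Phi_\alpha$ is
\[
(b'')^2-(b')^2-\frac\nu{d-1}\sum_{B\ne B'}a_Ba_{B'} .
\]

The point $\eta^*(\alpha)=h\sum_Bv_B$, with $h^2=\nu/(2\gamma d)$, is critical. At $\alpha=1$ the quadratic part has the simple lowest eigenvalue $-\nu$, with eigenvector $\eta^*$. The first two terms of \eqref{eq:Phi} vanish at $\eta^*$. So $\pm\eta^*(1)$ are the only minimizers of $\Phi_1$.

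The Hessian at $\eta^*$ preserves the span of the $v_B$ and is positive definite there. For $w$ orthogonal to this span, the second-order term of $\Phi_\alpha(\eta^*+w)$ is
\[
\chi\|w\|^2-\langle w,v'\rangle^2+\langle w,v''\rangle^2,\qquad\chi=4h^2+\nu=\nu\Big(1+\frac2{\gamma d}\Big).
\]
So $(\alpha,\eta^*)\in\Sigma$ exactly when $\chi\ge1$. Put $\Sigma_0=\{(\alpha,\pm\eta^*(\alpha)):\alpha\in J,\ \chi\ge1\}$. This set is compact. Since $\chi\le5\nu/2$, it has no point over $\alpha_0$.

\begin{lemma}\label{lem:open}
The set $\Sigma_0$ is open in $\Sigma$.
\end{lemma}

\begin{proof}
Where $\chi>1$, this follows from the implicit function theorem. Consider a point of $\Sigma_0$ with $\chi=1$, and a nearby $(\alpha,\eta)\in\Sigma$. By symmetry we may assume $\eta$ is near $+\eta^*$.

Let $S$ be the span of $v'$ and the $v_B$. This space is closed under entrywise cubing, so $\nabla\Phi_\alpha$ maps $S$ into $S$. The Hessian is positive definite on $S^\perp$ near $\eta^*$. Hence all nearby critical points lie in $S$. If $b'=0$, then $\eta=\eta^*(\alpha)$, by nondegeneracy on the span of the $v_B$.

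Suppose $b'\ne0$. Replace $a_1^2$ by $a_1^2-\tau$ and $(b')^2$ by $(b')^2+\tau$. This is a smooth curve through $\eta$ on which every $\rho_B$ is constant. Along it, $\Phi_\alpha$ equals a constant plus
\[
4(a_1^2-\tau)\big((b')^2+\tau\big)-\tau-\frac{2\nu}{d-1}\sqrt{a_1^2-\tau}\,\sum_{B\ne1}a_B .
\]
The second derivative at $\tau=0$ is close to $-8+\nu/(2h^2)=-8+\gamma d$. When $\chi=1$ we have $\nu<1$, so $\theta\kappa^2\le\lambda<1/d$ and $\gamma d<4$. The second derivative is thus negative, contradicting $(\alpha,\eta)\in\Sigma$.
\end{proof}

By Lemma \ref{lem:open}, there is $\tau_0>0$ such that $\Sigma_0$ has distance more than $3\tau_0$ from both $\Sigma\setminus\Sigma_0$ and $\{\alpha=\alpha_0\}$. Take $C_0=2+\max_\Sigma\Phi$. By Lemma \ref{lem:red}, for small $\e$, every local minimizer with $\widetilde\cL\le C_0$ in fact has $\widetilde\cL\le C_0-1$, and has $(\alpha,\eta)$ within $\tau_0$ of $\Sigma$. Fix such an $\e$ and a dataset satisfying \eqref{eq:data}.

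Let $\cM_0$ be the set of pairs $(\alpha,y)$, $\alpha\in J$, such that $y$ is a local minimizer, $\widetilde\cL\le C_0$, and $(\alpha,\eta)$ is within $\tau_0$ of $\Sigma_0$. It contains nothing over $\alpha_0$. By Lemma \ref{lem:red}(ii), if $\e$ was chosen small enough, it contains all global minimizers over $\alpha=1$.

The set $\{\widetilde\cL\le C_0\}$ is compact modulo translations. By uniform continuity of $\widetilde\cL$ and $\pm\eta$, there is $c>0$ with the following property. If $(\alpha,y)\in\cM_0$, and $y'$ is a local minimizer at $\alpha'\in J$ with $|\alpha-\alpha'|<c$ and $\|y-y'\|<c$, then $(\alpha',y')\in\cM_0$. After decreasing $c$, this also holds in the original scale of $y$. A sequence of layers as in (b) starts in $\cM_0$ and ends outside it, so one of its steps has size at least $c$. \qed

\section{Conclusion}
For almost every dataset and every standard schedule, the critical points of the tree-SNE loss form finitely many analytic branches between finitely many exceptional layers. For fixed $d\ge2$, the worst-case number of jumps of the optimal embedding lies between $2^{\Omega(n)}$ and $2^{O(n^4)}$. Two questions remain.
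\begin{enumerate}
\item Our examples have $d\ge2$ and perplexity of order $n/d$. How many breaks can occur for $d=1$, for bounded perplexity, or for random data?
\item Theorem \ref{thm:main} does not describe the degenerate critical points over $E$. Which bifurcations occur for generic data, and which branch does tree-SNE select after its branch ends?
\end{enumerate}

\end{document}
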